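# A SHORT PROOF AND A CORRECTION OF A CONVERGENCE THEOREM FOR THE METHOD OF TANGENT HYPERBOLAS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit a semilocal theorem of Argyros for the method of tangent hyperbolas in Banach space. Its hypotheses include a center-Lipschitz condition on the second Fréchet-derivative and a bound $c$ on the deviation of the iteration operator from the first derivative. Under the original hypotheses, a short induction shows that the iterates are well defined, stay in the stated ball and converge to a solution, which is unique in the stated region. The two error bounds of the theorem are false in general, as a scalar example shows. We prove modified bounds under the original hypotheses, and the original bounds under one further inequality, which is automatic when $c=0$.

**AMS (MOS) Subject Classification:** 65J15, 47H17, 49M15.

**Key Words and Phrases:** Banach space, Halley's method, center-Lipschitz condition, majorizing sequence, error bounds.

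## 1. Introduction

Let $E$ be a Banach space, and let $F:D\subseteq E\to E$ be twice Fréchet-differentiable on a convex set $D$. To solve

$$F(x)=0, \tag{1}$$

the method of tangent hyperbolas (Halley's method) generates the sequence

$$x_{n+1}=x_n-A(x_n)^{-1}F(x_n),\qquad A(x)=F'(x)-\tfrac12F''(x)F'(x)^{-1}F(x). \tag{2}$$

Kantorovich-type theorems for (2) can be found in [4], [8], [9]. Gutiérrez [6] analysed Newton's method assuming only that $F''$ is center-Lipschitz at $x_0$, and Argyros [1, Theorem 2] stated a counterpart for (2). Halley's method was later studied under a center-Lipschitz condition, with other convergence criteria, in [2]. The majorant proof of Ling and Xu [8] compares $F''$ at arbitrary pairs of points, so it does not cover the setting of [1].

The argument in [1] estimates the residual on the first step and treats the later steps by analogy. We know of no other proof. In fact the theorem cannot be proved in full as printed, because its error bounds can fail (Example 1). We prove all its other conclusions with no additional hypothesis, and we correct the bounds (Theorem 1). The proof uses only the mean value inequality and the Banach lemma on invertible operators.

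Several ingredients are known. Majorization and the uniqueness argument are due to Kantorovich [7]. Induction on the residual is used in [5], [8], and absorbing $F'-A$ into a linear term of the majorant is familiar from Newton-like methods [3]. The inequality $2pp''\le p'^2$ and the residual identity used in Lemma 3 appear in [8, Lemmas 4 and 9]. What we add is the observation that the first Halley step leaves enough room to absorb $F'-A$ in all later steps, without enlarging the ball.

## 2. Convergence Analysis

Write $U(x_0,t)$ and $\bar U(x_0,t)$ for the open and closed balls. Given $a,b\ge0$ with $a+b>0$, $c\in[0,1)$ and $d>0$, put

$$p(t)=\tfrac16at^3+\tfrac12bt^2-(1-c)t+d. \tag{3}$$

The hypotheses of [1, Theorem 2] are the following.

**(a)** $\bar U(x_0,R)\subseteq D$, the operator $A(x)$ is defined on this ball, and $A_0=A(x_0)$ is invertible.

**(b)** $\|A_0^{-1}F(x_0)\|\le d$, $\|A_0^{-1}F''(x_0)\|\le b$, and for $x\in\bar U(x_0,R)$,

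$$\|A_0^{-1}(F''(x)-F''(x_0))\|\le a\|x-x_0\|,\qquad \|A_0^{-1}(F'(x)-A(x))\|\le c.$$

**(c)** $p$ has positive zeros $r_1\le r_2\le R$, possibly coincident.

**(d)** $f$ is continuous and increasing on $[0,r_1]$, satisfies $f\le p'$ there, and

$$\|A_0^{-1}(A(x)-A_0)\|\le 1+f(\|x-x_0\|)<1\qquad (x\in\bar U(x_0,r_1)).$$

We have corrected two misprints: in [1] the operator $A(x)$ is printed as $A^{-1}(x)$, and the factor $a$ is missing from the Lipschitz condition. The existence of the zeros in (c) is expressed there by an equivalent inequality $d\le\beta$.

For comparison, we record what is claimed there.

**Assertion** ([1, Theorem 2]). *Under (a)–(d), the sequence (2) is well defined, lies in $\bar U(x_0,r_1)$ and converges to a solution $x^*$ of (1). This solution is unique in $U(x_0,r_2)$ if $r_1<r_2$, and in $\bar U(x_0,r_1)$ if $r_1=r_2$. Moreover, with $t_0=0$ and $t_{n+1}=t_n-p(t_n)/f(t_n)$,*

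$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad \|x_n-x^*\|\le r_1-t_n\qquad(n\ge0). \tag{4}$$

The next example shows that both inequalities in (4) can fail, even when $t_1=d$, as the argument in [1] tacitly assumes. The proof of Theorem 1 does not depend on it.

**Example 1.** Let $E=D=\mathbf R$, $x_0=0$, $b=0$, $d=1$ and $c=a/7$, where $0<a\le1/64$. Since $p(2)<0$, condition (c) holds with $r_1<2<r_2=R$. Put

$$f(t)=-1+\tfrac12at^2+a\min\{t,\tfrac17\},\qquad g(x)=\max\{0,1-|x-1|\}.$$

Consider any $F\in C^2(\mathbf R)$ with $F(0)=-1$, $F'(0)=1$ and $|F''|\le ag$. Then $A_0=1$, $|F''(x)|\le a|x|$ and $|F'(x)-1|\le\min\{a,ax^2/2\}$. Also $|F(x)-(x-1)|\le2a$ on $[0,2]$, which is the support of $g$. Since $g(x)|x-1|\le1/4$ and $g(x)\le\min\{1,|x|\}$,

$$|F'(x)-A(x)|\le\frac{a\,g(x)(|x-1|+2a)}{2(1-a)}\le a\min\{|x|,\tfrac17\}.$$

Hence (a)–(d) hold.

Choose a continuous $\chi:[0,1]\to[-1,1]$ with $\chi(0)=\chi(1)=1$ and $\chi=-1$ on $[a,1-a]$. We construct $F$ from left to right. The values $F(x_n)$, $F'(x_n)$ and $F''(x_n)=ag(x_n)$ determine $h_n=x_{n+1}-x_n$. For $n=0,\dots,4$ we then set

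$$F''(x_n+\tau h_n)=a\chi(\tau)\,g(x_n+\tau h_n)\qquad(0\le\tau\le1).$$

Outside $[0,x_5]$ we set $F''=ag$. The following computation shows inductively that $h_n>0$ for small $a$, so the construction is consistent.

Write $e_n=-F(x_n)$, and let $\sim$ mean that the ratio tends to $1$ as $a\to0$. We have $x_1=1$ and $e_1=-a\int_0^1\tau(1-\tau)\chi(\tau)\,d\tau\sim a/6$. Suppose that $1\le n\le4$, $x_n\to1$ and $0<e_n\to0$. Then $h_n\sim e_n$ and $F'(x_n)-A(x_n)\sim-ae_n/2$. Both terms on the right of

$$F(x_{n+1})=(F'(x_n)-A(x_n))h_n+h_n^2\int_0^1(1-\tau)F''(x_n+\tau h_n)\,d\tau$$

are therefore $\sim-ae_n^2/2$. Thus $e_{n+1}\sim ae_n^2$.

On the other hand, $t_1=1$ and $p(t_1)=13a/42$. Since $f=p'$ on $[1,r_1]$, the later $t_n$ are Newton iterates for $p$, and $p(t_{n+1})\sim\frac a2p(t_n)^2$. So the limits $\rho_n=\lim_{a\to0}e_n/p(t_n)$ satisfy $\rho_1=7/13$ and $\rho_{n+1}=2\rho_n^2$, which gives

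$$\rho_5=\tfrac12\left(\tfrac{14}{13}\right)^{16}>\tfrac12\left(1+\tfrac{16}{13}\right)>1.$$

Finally, $x_6-x_5\sim x^*-x_5\sim e_5$, whereas $t_6-t_5\sim r_1-t_5\sim p(t_5)$. For small $a$, both inequalities in (4) fail at $n=5$.

We turn to the proof of the corrected theorem. Write $r=r_1$, and define

$$\gamma=\min\{c,\tfrac14|p'(d)|\},\qquad q(t)=p(t)-\gamma(r-t), \tag{5}$$

$$s_0=0,\qquad s_1=d,\qquad s_{n+1}=s_n-\frac{q(s_n)}{f(s_n)}\quad(n\ge1). \tag{6}$$

Replacing $F$ by $A_0^{-1}F(x_0+\cdot)$ merely translates the iterates. In the lemmas and proofs we therefore take $x_0=0$ and $A_0=I$, and we assume (a)–(d).

We have $\|F'(0)-I\|\le c=1+p'(0)$. Hence (b) and the mean value inequality give, for $\|x\|\le t$, $\|h\|\le\eta$ and $t+\eta\le R$,

$$\|F''(x)\|\le p''(t),\qquad \|F'(x)-I\|\le1+p'(t), \tag{7}$$

$$\|F(x+h)-F(x)-F'(x)h\|\le p(t+\eta)-p(t)-p'(t)\eta. \tag{8}$$

Three lemmas are needed.

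**Lemma 1.** *For $0\le t<r$,*

$$\tfrac12(r-t)|p'(t)|\le p(t)<(r-t)|p'(t)|,\qquad 2p(t)p''(t)\le p'(t)^2.$$

*In particular, $d\le d/(1-c)<r$.*

**Proof.** On $[0,r]$ the function $-p'$ is nonnegative, strictly decreasing and concave, and $p(t)=\int_t^r(-p')$. This gives the first two inequalities. The function $p'^2-2pp''$ has derivative $-2ap\le0$ and is nonnegative at $r$, which gives the third. For the last assertion take $t=0$. ∎

**Lemma 2.** *If $\|x\|\le t<r$ and $\|F(x)\|\le p(t)$, then $u=-F'(x)^{-1}F(x)$ satisfies*

$$\|u\|\le \frac{p(t)}{|p'(t)|},\qquad \|F'(x)-A(x)\|\le\tfrac14|p'(t)|.$$

**Proof.** By (7) and the Banach lemma, $\|F'(x)^{-1}\|\le1/|p'(t)|$, which bounds $u$. Since $A(x)-F'(x)=\frac12F''(x)u$, the second bound follows from (7) and Lemma 1. ∎

**Lemma 3.** $\|F(x_1)\|\le\frac18bd^2+\frac16ad^3\le q(d)$.

**Proof.** Let $h=x_1=-F(0)$ and $u=-F'(0)^{-1}F(0)$. Then $h-u=(F'(0)-A(0))u$, so Lemma 2 with $t=0$ gives $\|h-u\|\le d/4$. By (2),

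$$F(0)+F'(0)h+\tfrac12F''(0)(h,h)=\tfrac12F''(0)(h-u,h).$$

The right side has norm at most $bd^2/8$. By (b), the left side differs from $F(h)$ by at most $ad^3/6$ in norm. This proves the first inequality.

For the second, note that $p(d)=cd+\frac12bd^2+\frac16ad^3$. If $r\le2d$, then $q(d)\ge p(d)-cd$, which suffices. If $r>2d$, then

$$0\ge rp'(r)-2p(r)=\tfrac16ar^3+(r-2d)-cr$$

shows that $ad^2/6\le c$. Hence, using Lemma 1,

$$\tfrac18bd^2+\tfrac16ad^3\le\tfrac12p(d)\le p(d)-\tfrac14|p'(d)|(r-d)\le q(d).\qquad∎$$

**Theorem 1.** *Assume (a)–(d).*

**(i)** *The sequence (2) is well defined, lies in $\bar U(x_0,r_1)$ and converges to a solution $x^*$ of (1). There is no other solution in $\bar U(x_0,r_1)\cup U(x_0,r_2)$.*

**(ii)** *The sequence (6) is well defined and nondecreasing, its limit $s^*$ is at most $r_1$, and*

$$\|x_{n+1}-x_n\|\le s_{n+1}-s_n,\qquad \|x_n-x^*\|\le s^*-s_n\le r_1-s_n\qquad(n\ge0).$$

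**(iii)** *If in addition $f\le p'-\gamma$ on $[d,r_1]$, then (4) holds. This condition is automatic when $c=0$.*

**Proof.** *Convergence.* We show by induction that, for $n\ge1$,

$$d\le s_n<r,\qquad \|x_n\|\le s_n,\qquad \|F(x_n)\|\le q(s_n). \tag{9}$$

Lemmas 1 and 3 give the case $n=1$. Assume (9), and put $s=s_n$ and $\eta=-q(s)/f(s)$. Since $0\le q(s)\le p(s)$ and $f(s)\le p'(s)<0$, Lemma 1 gives $0\le\eta<r-s$.

By (d) and the Banach lemma, $A(x_n)$ is invertible and $\|A(x_n)^{-1}\|\le-1/f(s)$. So $h=x_{n+1}-x_n$ is defined, and $\|h\|\le\eta=s_{n+1}-s_n$. By (b) and Lemma 2,

$$\|F'(x_n)-A(x_n)\|\le\min\{c,\tfrac14|p'(s)|\}\le\gamma.$$

Now write

$$F(x_{n+1})=\big[F(x_n+h)-F(x_n)-F'(x_n)h\big]+(F'(x_n)-A(x_n))h.$$

Since $q-p$ is affine, (8) holds with $q$ in place of $p$. Using $f\le q'-\gamma$, we obtain

$$\|F(x_{n+1})\|\le q(s+\eta)-q(s)-(q'(s)-\gamma)\eta\le q(s+\eta)-q(s)-f(s)\eta=q(s_{n+1}).$$

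This completes the induction.

Thus $s_n$ is nondecreasing with limit $s^*\le r$, and $\|x_{n+1}-x_n\|\le s_{n+1}-s_n$ for all $n\ge0$. Consequently $x_n$ converges to a point $x^*$ with $\|x_n-x^*\|\le s^*-s_n$. Moreover $\|F(x_n)\|\le|f(0)|(s_{n+1}-s_n)\to0$, so $F(x^*)=0$.

*The bounds (4).* By (d), $-1\le f(0)\le c-1$, so $d\le t_1\le d/(1-c)<r$. By Lemma 3,

$$p(t_1)\ge\tfrac12bt_1^2+\tfrac16at_1^3\ge\|F(x_1)\|.$$

Hence (9) holds for $n=1$ with $(p,t_n)$ in place of $(q,s_n)$. The induction used only that $q-p$ is affine and that $q\le p$, $f\le p'$ and $f\le q'-\gamma$ on $[d,r]$. Under the hypothesis of (iii) it therefore applies with $p$ in place of $q$, and yields (4).

*Uniqueness.* Put $T(x)=x-F(x)$ and $\varphi(t)=t+p(t)$. By (7), for $\|x\|\le s$, $\|y-x\|\le t-s$ and $t\le R$,

$$\|T(y)-T(x)\|\le\varphi(t)-\varphi(s). \tag{10}$$

Taking $x=0$ and $s=0$ shows that $\|T(y)\|\le\varphi(t)$ whenever $\|y\|\le t\le R$.

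Let $z$ be a solution in the region described in (i). Then $T(z)=z$, so $p(\|z\|)\ge0$. As $p<0$ on $(r_1,r_2)$, this forces $\|z\|\le r$. The iterates $\tau_k=\varphi^k(0)$ increase to $r$, the least positive fixed point of the increasing function $\varphi$. By (10) and induction,

$$\|T^k(0)\|\le\tau_k,\qquad \|z-T^k(0)\|\le r-\tau_k.$$

Hence $z=\lim_kT^k(0)$. The same holds for $x^*$, so $z=x^*$. ∎

**Remark 1.** If $c=0$, then $q=p$ and $f(0)=-1$, so $s_n=t_n$ and Theorem 1 gives the Assertion in full. For any $c$, the Assertion becomes true if the requirement $f\le p'$ in (d) is strengthened to $f\le p'-c$.

**Remark 2.** Parts (i) and (ii) of Theorem 1 apply to Example 1, where the additional condition in (iii) fails. That example also satisfies (d) with $f=p'$. For this choice $p(t_1)\sim a/6$, so $\rho_1=1$ and $\rho_2=2$, and (4) already fails at $n=2$.
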